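# Self-Expressive Graph Denoising Learns Signed Cliques from Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DoT model of Zhou, Li, Zheng, Wang and Gao learns clean node features together with a sparse matrix that writes each node as an affine combination of the others. This matrix is read as the clean graph. We ask which graph the model's structure module returns when the features are white noise, and we find all global minimizers of this nonconvex problem above an asymptotically sharp threshold. They are disjoint unions of signed cliques, whose size is proportional to the noise amplitude. On a $\delta$-regular graph with strong noise, the cliques appear when the two weights satisfy $\lambda_1^2\delta>2\lambda_2$, and not when $\lambda_1^2\delta<2\lambda_2$. They persist under high-dimensional Gaussian noise and a small framelet penalty, and they can ignore a class signal of any strength. Above the threshold, global minimization is NP-hard. The main tool is a sharp Turán-type inequality for matrices with unit diagonal and zero row sums, which also holds for approximate rank.

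## 1 Introduction

To trust the structure found by a denoiser, one should know what it finds in noise alone. For wavelet shrinkage with a suitable threshold, the answer is nothing. For a method that learns a graph and its features jointly, the answer is harder to obtain, because the objective is not convex.

DoT [1] is such a method. It combines a framelet penalty on the features $U$ with a structure module. The module asks for $U=ZU+E$, where $Z$ has zero diagonal, unit row sums and small $\ell_1$ norm, the residual $E$ is small, and $U$ is close to the input. The analysis in [1] concerns critical points of an ADMM scheme and does not identify the optimal $Z$. Our first question is: ***Which graph does the structure module learn from noise?*** The second follows from the answer: ***Does a true signal, or the framelet penalty, remove that graph?***

When the residual weight is large enough, the optimum splits the nodes into blocks, and each block into two sides. It moves the features until the two sides have the same centroid, and then joins all nodes of the block. Edges are negative within a side and positive across sides. If the noise has amplitude $s$ and the fidelity weight is $\lambda_2$, the blocks have about $s\sqrt{\lambda_2/2}$ nodes. Thus stronger noise produces a denser graph, with perfectly separated communities and zero residual.

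Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the matrix inequality. Section 5 derives the minimizers, the phase transition, and the effects of signal and perturbation. Section 6 concludes, and the appendices contain the two longer proofs.

## 2 Related Work

### 2.1 Self-Expressive Models with Learned Features

Sparse self-expression comes from subspace clustering [2]. Its affine version was analyzed for fixed data in [3]. With the nuclear norm in place of the $\ell_1$ norm, singular value decompositions give closed-form solutions, even when the clean data are learned [4], [5]. Those arguments use unitary invariance, which the $\ell_1$ model lacks.

Haeffele, You and Vidal [6] solved $\ell_1$ models in which the learned features are constrained only through their norms. The optima are degenerate and contain duplicated points. Duplicated pairs correspond to the smallest of our cliques. In DoT, a fidelity term ties every node to its input, and this produces the larger cliques. We know of no earlier determination of the global minimizers in that setting.

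### 2.2 Rank and Entrywise Norms

Fan and Hoffman [7] proved that $\operatorname{rank}A\ge\sum_i|A_{ii}|/\sum_j|A_{ij}|$. Hence an $N\times N$ matrix of rank $r$ with unit diagonal has entrywise $\ell_1$ norm at least $N^2/r$. Glazyrin and Park [8] obtained a bound that is sharp for $N\le2r$. Lavi [9] recently showed that the Fan–Hoffman ratios can be packed into $r$ unit bins. He deduced that the exact minimum is the sum of the squared part sizes in a balanced partition of $N$ into $r$ parts.

We need two further steps: the exact minimum and its equality cases under zero row sums, and a version for matrices that are only approximately of low rank. Our proof borrows the idea of a change of density from Lewis [10], and that of dual feasible weights from bin packing [11].

## 3 The Structure Module and the Noise

### 3.1 Objective Function

The graph has $N\ge2$ nodes with degrees $D_i>0$, and $D=\operatorname{diag}(D_i)$. The input is $X\in\mathbb R^{N\times d}$. We write $B_i$ for the $i$th row of a matrix $B$, and $\|\cdot\|$ for the Euclidean or spectral norm. Put
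$$\|B\|_1=\sum_{i,j}|B_{ij}|,\qquad \|B\|_{2,1}=\sum_i\|B_i\|,\qquad \|B\|_{2,1,G}=\sum_iD_i\|B_i\|.$$
The constraints on $Z$ say that $A=I-Z$ belongs to
$$\mathcal A=\{A\in\mathbb R^{N\times N}: A_{ii}=1\text{ for all }i,\ A\mathbf 1=0\}.$$
The residual is $E=AU$, and $\|Z\|_1=\|A\|_1-N$. Up to the constant $N$, the edge denoising objective of [1] is
$$J(A,U)=\|A\|_1+\lambda_1\|AU\|_{2,1,G}+\frac{\lambda_2}{2}\sum_iD_i\|U_i-X_i\|^2,\tag{1}$$
where $\lambda_1,\lambda_2>0$. It is coercive, so it attains its minimum. The full DoT objective adds a weighted $\ell_1$ norm of the framelet coefficients of $U$. We include that term in Section 5.4.

### 3.2 White Features

The fidelity term in (1) is the negative log-likelihood of Gaussian noise with variance proportional to $1/D_i$ at node $i$. Accordingly, we assume
$$XX^\top=s^2D^{-1}+MM^\top,\qquad s>0.\tag{2}$$
The matrix $M$ is the signal, and $M=0$ is pure noise. Every $X$ of full row rank can be written in this way.

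Equation (2) is also the limit in probability, as $d\to\infty$, of the Gram matrix of
$$X'=MO+s\,d^{-1/2}D^{-1/2}\Xi.\tag{3}$$
Here $O$ has orthonormal rows, and $\Xi$ has independent standard Gaussian entries.

The results depend on two parameters:
$$\kappa=\frac{\lambda_2s^2}{2},\qquad \gamma=\frac{\lambda_1sD_{\min}}{\sqrt{D_{\max}}}.$$

### 3.3 Signed Cliques

A *signed partition* divides the nodes into blocks, and each block into two nonempty sides. If node $i$ lies in a side $P$ whose opposite side is $P'$, set
$$A_{ij}=\begin{cases}1,&j\in P,\\ -|P|/|P'|,&j\in P',\\ 0,&\text{otherwise.}\end{cases}$$
We call $A$ the matrix of the partition. It lies in $\mathcal A$, its rank is the number of blocks, and $\|A\|_1=2\sum_P|P|^2$, where the sum is over all sides.

The graph of $Z=I-A$ is a disjoint union of cliques. The equation $AU=0$ says that opposite sides have equal centroids.

## 4 The Cost of Affine Self-Expression

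For an integer $k\ge1$, put $\Gamma_k=4k+38\sqrt k$.

**Theorem 1.** *Let $A\in\mathcal A$ and $k\ge1$.*

1. *For every $V\in\mathbb R^{N\times N}$ and every diagonal $H\succeq I$,*
$$\|A\|_1+\Gamma_k\|AHV\|_{2,1}+4k(k+1)\|I-V\|_F^2\ \ge\ (4k+2)N.\tag{4}$$
2. *If $A$ has rank $r$, then*
$$\|A\|_1\ge(4k+2)N-4k(k+1)r.\tag{5}$$
*Equality holds if and only if $A$ is the matrix of a signed partition whose sides all have size $k$ or $k+1$.*

The proof is in Appendix A.

**Remark 1.** Let $2r\le N$ and take $k=\lfloor N/2r\rfloor$. The minimum of $\|A\|_1$ at rank $r$ is then twice the sum of the squared part sizes in a balanced partition of $N$ into $2r$ parts. It exceeds Lavi's minimum by the number of odd parts in the balanced partition into $r$ parts.

**Remark 2.** Following [9], one might try to prove (5) by packing the numbers $2/\|A_i\|_1$ into $2r$ unit bins. This can be impossible. For $g=(\sqrt5-1)/2$, the circulant matrix with first row $(1,g,-g,-1,0)$ lies in $\mathcal A$ and has rank two. Its five numbers all equal $1/(1+g)>1/2$, so they do not fit into four bins.

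A companion inequality will describe the other side of the transition.

**Lemma 1.** *If $A$ has unit diagonal, then for every $V\in\mathbb R^{N\times N}$ and $\tau>0$,*
$$\|A\|_1+2\tau\|AV\|_{2,1}+\tau^2\|I-V\|_F^2\ge2\tau N.$$

*Proof.* Take a full singular value decomposition $A=\sum_j\sigma_jp_jq_j^\top$, and put $u_j=q_j^\top Vq_j$. The $(2,1)$ norm dominates the nuclear norm, so $\|AV\|_{2,1}\ge\sum_j\sigma_j|u_j|$. Also $\|I-V\|_F^2\ge\sum_j(1-u_j)^2$. Minimizing over each $u_j$ gives
$$2\tau\|AV\|_{2,1}+\tau^2\|I-V\|_F^2\ge2\int_0^\tau\sum_j\min(\sigma_j,t)\,dt.$$

Put $m_i=\frac12\sum_j(|A_{ij}|+|A_{ji}|)$, so that $x^\top Ax\le\sum_im_ix_i^2$. For $t>0$, let $\Delta=\operatorname{diag}(\max(m_i,t))^{-1/2}$ and $T=\Delta A\Delta$. The $j$th largest eigenvalue of $(T+T^\top)/2$ is at most $1$. By [12], it is also at most the $j$th singular value of $T$, which is at most $\sigma_j/t$. Taking traces yields
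$$\sum_j\min(\sigma_j,t)\ge\sum_i\min(1,t/m_i).$$
Finally, $2\int_0^\tau\min(1,t/m_i)\,dt\ge2\tau-m_i$ and $\sum_im_i=\|A\|_1$. ∎

## 5 The Graph Learned by the Denoiser

### 5.1 Global Minimizers

Suppose that
$$4k(k-1)<\kappa<4k(k+1)\tag{6}$$
for an integer $k\ge1$. This excludes only a discrete set of values of $\kappa$, and it gives $2k=\sqrt\kappa+O(1)$. Define
$$\psi(t)=\kappa t+\max_{j\in\{k-1,k\}}\big[(4j+2)N-4j(j+1)t\big],\qquad \Psi=\min_{r\in\mathbb Z}\psi(r).$$
The function $\psi$ strictly decreases up to $N/2k$ and strictly increases afterwards.

Call a signed partition *optimal* if its side sizes differ by at most one and its number $r$ of blocks satisfies $\psi(r)=\Psi$. Then $r$ is the floor or the ceiling of $N/2k$. When $2k$ divides $N$, a partition is optimal exactly when all its sides have size $k$, and $\Psi=N(2k+\kappa/2k)$.

**Theorem 2.** *Assume (2), (6), and one of the following:*

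- *(a) $2k$ divides $N$, and $\gamma>\Gamma_k$;*
- *(b) $k\ge2$, $N\ge2k^2$, and $\gamma>\frac{k+1}{k-1}\Gamma_k$.*

*Then $J(A,U)\ge\Psi$ for all $A\in\mathcal A$ and all $U$. Equality holds if and only if $A$ is the matrix of an optimal signed partition, $AM=0$, and*
$$U=D^{-1/2}(I-\Pi)D^{1/2}X,\tag{7}$$
*where $\Pi$ is the orthogonal projection onto the row space of $AD^{-1/2}$. In that case $E=0$.*

*In particular, for pure noise the global minimizers correspond exactly to the optimal signed partitions.*

*Proof.* Let $g<\gamma$ be the threshold in (a) or (b).

*Step 1: Whitening.* Put
$$\tilde X=D^{1/2}X/s,\quad \tilde U=D^{1/2}U/s,\quad H=(D_{\max}D^{-1})^{1/2},\quad R=\tilde X^\top(\tilde X\tilde X^\top)^{-1}.$$
By (2), $\tilde X\tilde X^\top\succeq I$, so $\|R\|\le1$ and $\tilde XR=I$. The fidelity term equals $\kappa\|\tilde U-\tilde X\|_F^2$, and
$$\gamma\|AH\tilde U\|_{2,1}=\lambda_1D_{\min}\|E\|_{2,1}\le\lambda_1\|E\|_{2,1,G}.\tag{8}$$
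Define
$$F(A,V)=\|A\|_1+g\|AHV\|_{2,1}+\kappa\|I-V\|_F^2.$$
Then
$$J(A,U)\ge F(A,\tilde UR)+(1-g/\gamma)\lambda_1\|E\|_{2,1,G}.\tag{9}$$

*Step 2: $F\ge\Psi$.* Apply (4) with $k$ and with $k-1$. When $k=1$, replace the second application by the trivial bound $\|A\|_1\ge2N$. This gives
$$F(A,V)\ge\psi(\|I-V\|_F^2)+(g-\Gamma_k)\|AHV\|_{2,1}.\tag{10}$$
In case (a), $\Psi$ is the minimum of $\psi$ over the reals, so the claim follows.

In case (b), take a minimizer $(A,V)$ of $F$. Replacing $V$ by $(VV^\top)^{1/2}$, and then truncating its eigenvalues at $1$, increases no term of $F$. So we may assume that $I-V$ is symmetric with eigenvalues $\omega_j\in[0,1]$. Stationarity under rescaling of $V$ gives
$$g\|AHV\|_{2,1}=2\kappa\sum_j\omega_j(1-\omega_j).$$
The last term of (10) therefore equals $\frac{4\kappa}{k+1}\sum_j\omega_j(1-\omega_j)$.

The slopes of $\psi$ are $-a$ and $b$, where $b=\kappa-4k(k-1)\in(0,8k)$ and $a=8k-b$. Rounding a summand $\omega^2$ of $\|I-V\|_F^2$ to the better of $0$ and $1$ increases $\psi$ by at most
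$$\min\{a\omega^2,\ b(1-\omega^2)\}\le\big(b+\sqrt{8kb}\big)\,\omega(1-\omega).$$
To check this, divide by $\omega(1-\omega)$. The two resulting functions are monotone in opposite directions and meet at $\omega^2=b/8k$. Moreover,
$$b+\sqrt{8kb}\le4k+\tfrac32b\le\frac{4\kappa}{k+1}.$$
The last inequality is linear in $b$, and for $k\ge2$ it holds at $b=0$ and $b=8k$. Hence the last term of (10) pays for rounding all the summands, and $F\ge\Psi$.

*Step 3: Equality.* By (9), $J\ge\Psi$, and equality forces $E=0$. Suppose $E=0$ and let $r=\operatorname{rank}A$. Then $\Pi\tilde U=0$, so
$$\|\tilde U-\tilde X\|_F^2\ge\|\Pi\tilde X\|_F^2=r+s^{-2}\|\Pi D^{1/2}M\|_F^2\ge r.$$
Both inequalities are equalities exactly when (7) holds and $AM=0$. By (5),
$$J\ge\|A\|_1+\kappa r\ge\psi(r)\ge\Psi.$$
If $J=\Psi$, then $\psi(r)=\Psi$, and (5) is an equality for a positive index $j\in\{k-1,k\}$. (When $k=1$, we have $r=N/2$ and the two expressions in $\psi$ agree.) Theorem 1 shows that $A$ comes from an optimal partition.

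Conversely, all sides of an optimal partition have sizes in $\{j,j+1\}$ for some $j\in\{k-1,k\}$. In case (b), this follows from $|N-2kr|<2k\le2r$. Hence $\|A\|_1+\kappa r\le\psi(r)=\Psi$, and (7) together with $AM=0$ gives $J=\Psi$. ∎

### 5.2 A Sharp Transition

On a $\delta$-regular graph, the ratio
$$\theta=\frac{\gamma^2}{4\kappa}=\frac{\lambda_1^2\delta}{2\lambda_2}$$
does not depend on the noise amplitude. It decides whether the cliques appear.

**Theorem 3.** *Let the graph be $\delta$-regular, assume (2) with $M=0$, and fix $\theta\ne1$. Let $\kappa$ satisfy (6) and be sufficiently large in terms of $\theta$, and let $N\ge\kappa$. Every global minimizer has the following properties.*

1. *If $\theta>1$, then $Z$ is a union of signed cliques, $E=0$, and $\|Z\|_1/N=\sqrt\kappa+O(1)$.*
2. *If $\theta<1$, then $\|Z\|_1/N\le4/(1-\theta)$ and $\|E\|_{2,1}=\big(1+O_\theta(\kappa^{-1/4})\big)\|X\|_{2,1}$.*

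*Proof.* We have $\gamma=2\sqrt{\theta\kappa}$, while the threshold in Theorem 2(b) is $2\sqrt\kappa+O(\kappa^{1/4})$. Also $N\ge\kappa>2k^2$. This proves the first claim.

For the second, put $\eta=\|E\|_{2,1}/\|X\|_{2,1}$ and $\zeta=\|U-X\|_F^2/\|X\|_F^2$. Then
$$J/N=\|A\|_1/N+\gamma\eta+\kappa\zeta.$$
Lemma 1, applied to $V=\tilde UR$, gives
$$\|A\|_1/N+2\tau\eta+\tau^2\zeta\ge2\tau.\tag{11}$$
Taking $\tau=2\kappa/\gamma$ and multiplying by $\theta$, we obtain $J\ge(1-\theta)\|A\|_1+\gamma N$.

On the other hand, the choice $U=X$ and $Z=(\mathbf 1\mathbf 1^\top-I)/(N-1)$ has value
$$2N+\gamma N\sqrt{N/(N-1)}\le2N+\gamma N+\gamma\le(4+\gamma)N.$$
A minimizer therefore satisfies $\|A\|_1\le4N/(1-\theta)$, $\eta\le1+4/\gamma$ and $\zeta\le(4+\gamma)/\kappa$. Now (11) with $\tau=\kappa^{1/4}$ gives $\eta\ge1-O_\theta(\kappa^{-1/4})$. ∎

Below the threshold, the residual is as large as the noise itself. Above it, the residual vanishes.

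### 5.3 Features with a Signal

The signal enters Theorem 2 only through $AM=0$. This condition asks opposite sides to have the same mean signal. It does not ask adjacent nodes to be similar.

**Corollary 1.** *In case (a) of Theorem 2, suppose that the rows of $M$ are constant on each of $c\ge2$ classes of equal size, where $c$ divides $k$. However far apart the class means are, there is a global minimizer in which less than a fraction $1/c$ of each node's neighbors belong to its class.*

*Proof.* Put $k/c$ nodes of every class into every side. Then $AM=0$. Each node has $2k-1$ neighbors, of which $2k/c-1$ are in its class. ∎

The same condition makes the problem computationally hard.

**Theorem 4.** *Fix rational $\lambda_1,\lambda_2>0$ and an integer $\delta$ with $\lambda_1^2\delta>2\lambda_2$. Given a $\delta$-regular graph, a rational matrix $X$ and a rational number $t$, it is NP-hard to decide whether $\min J\le t$.*

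*Proof.* By Schaefer's dichotomy theorem [13], the following problem is NP-complete: assign signs to $k$ variables so that each listed quadruple sums to zero. We may make $k$ large by adding unused variables.

Take two disjoint copies of an instance, so that $N=2k$. Let $M$ record the number of occurrences of each variable in each quadruple. The instance is satisfiable exactly when some $v\in\{\pm1\}^N$ has $v^\top\mathbf 1=0$ and $v^\top M=0$, because the two copies can receive opposite signs.

Take a $\delta$-regular circulant graph and $X=[\sigma I,\ M]$. Then (2) holds with $s^2=\delta\sigma^2$. Choose a rational $\sigma$ with $O(\log k)$ bits such that $|\kappa-4k^2|<1$. Since $\theta>1$, we have $\gamma>\Gamma_k$ for large $k$. An optimal partition has one block with two equal sides. By Theorem 2(a), $\min J\le N^2+\kappa$ exactly when $v$ exists. ∎

### 5.4 Gaussian Noise and the Framelet Regularizer

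Small perturbations may change the edge weights, but they preserve the clique structure exactly.

**Theorem 5.** *In case (a) of Theorem 2, suppose that some optimal partition satisfies $AM=0$. There is an $\varepsilon>0$, independent of $d$, with the following property. Let $X'\in\mathbb R^{N\times d}$ satisfy $\|X'X'^\top-XX^\top\|\le\varepsilon$, and let $\Phi$ be a seminorm with $\Phi(U)\le\varepsilon\|U\|_F$. Replace $X$ by $X'$ in (1), and add $\Phi(U)$.*

*Then every global minimizer has $E=0$, and its matrix $A$ has exactly the support and signs of an optimal partition matrix that annihilates $M$.*

The proof is in Appendix B.

The framelet term of DoT is $\Phi(U)=\sum_l\nu_l\|D\mathcal W_lU\|_1$, where the $\mathcal W_l$ are the framelet operators. It satisfies
$$\Phi(U)\le\sqrt{Nd}\,\sum_l\nu_l\|D\mathcal W_l\|\,\|U\|_F.$$
For the Gaussian input (3), Theorem 5 therefore applies to the full DoT objective with probability tending to one as $d\to\infty$. It suffices that each $\nu_l$ be at most a small constant times the noise level per coordinate, $s/\sqrt d$.

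## 6 Conclusion

On white features and above a threshold, the structure module of DoT is solved exactly by a Turán-type partition into signed cliques. The clique size reflects the noise amplitude and the fidelity weight. A block diagonal learned graph with zero residual is therefore not, by itself, evidence of communities.

These results concern global minimizers, and they do not describe the output of a few ADMM iterations. The noise model requires $d\ge N$, and the framelet weights in Theorem 5 must be small. The cases $d\ll N$ and large framelet weights remain open.

## Appendix A: Proof of Theorem 1

Write $n=2k+1$, $\alpha=k/(k+1)$ and $\Gamma=\Gamma_k$. For $x>0$, define
$$w_0(x)=\frac{n-x}{k(k+1)},\qquad w(x)=\begin{cases}\max\{w_0(x),\alpha/x\},&x\le n,\\0,&x>n.\end{cases}$$
Then $w\ge w_0$. Also $x^2w(x)\le n$, because $x^2w_0(x)\le\frac{16n^3}{27(n^2-1)}\le\frac{2n}3$. Finally,
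$$\frac2\alpha\big(n+3\sqrt{2n}\big)\le4k+8+12\sqrt{6k}\le\Gamma.\tag{12}$$

### Step 1: A scalar inequality

**Lemma 2.** *Let $x_j>0$ and $b_j\in[0,1]$ be finitely many numbers with $\rho=\sum_jb_j/x_j\le1$. Then*
$$\sum_jb_j^2w(x_j)\le1-\alpha(1-\rho).$$
*If $\rho=1$ and $\sum_jb_j^2w_0(x_j)=1$, then the number $f$ of nonzero $b_j$ is $k$ or $k+1$, and each of these indices has $b_j=1$ and $x_j=f$.*

*Proof.* An index with $w(x_j)\ne w_0(x_j)$ contributes at most $\alpha b_j/x_j$ on the left and exactly that amount on the right. So it suffices to prove the inequality for $w_0$, and we may assume $\rho>0$.

Put $B=\sum_jb_j^2$ and $S=\sum_jb_j^{3/2}\ge B$. By Cauchy–Schwarz, $\sum_jb_j^2x_j\ge S^2/\rho$. It therefore suffices to show that
$$nB\le k+k^2\rho+S^2/\rho.$$
If $S\le k$, this follows from $nB\le nS\le k+2kS$, and it is strict when $S<k$.

If $S>k$, the right side is at least its value $k(k+1)+S^2$ at $\rho=1$. For $S\ge k+1$, that value is at least $nS$, strictly so when $S>k+1$.

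For $S=k+t$ with $0<t<1$, convexity gives $B\le k+t^{4/3}$. It remains to check that $(2k+1)t^{4/3}<2kt+t^2$. This follows from $t^{4/3}\le t$ and the strict AM–GM inequality $3t^{4/3}<2t+t^2$.

In the stated equality case, we must have $B=S\in\{k,k+1\}$, so every $b_j$ is $0$ or $1$. Equality in Cauchy–Schwarz makes the corresponding $x_j$ equal, and $\rho=1$ makes them equal to $S$. ∎

### Step 2: Rescaling approximate dependencies

**Lemma 3.** *Let $V$ be invertible, let $H\succeq I$ be diagonal, and let $C=\operatorname{diag}(c_i)$ with $0\le c_i\le1$. There are numbers $\ell_i\ge0$ with $\sum_i\ell_i^2\le\|I-V\|_F^2$ such that every row vector $a$ with $a_i=1$ satisfies*
$$c_i(1-\eta)\le\ell_i\big(\|aC\|+2\eta\big),\qquad\text{where }\eta=\|aHV\|.$$

*Proof.* Put
$$K=V^{-1}-I,\quad C'=H^{-1}C,\quad T=(C'K^\top KC')^{1/2},\quad W=T(I+T)^{-1}.$$
Let $\ell_i=\|We_i\|$, where $e_i$ is the $i$th coordinate vector.

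If $\|Kx\|\ge\sigma\|x\|$, then $y=V^{-1}x=x+Kx$ satisfies
$$\|(I-V)y\|=\|Kx\|\ge\frac{\sigma}{1+\sigma}\|y\|.$$
The min–max principle and $\|C'\|\le1$ give the following bounds on singular values:
$$\sigma_j(I-V)\ge\frac{\sigma_j(K)}{1+\sigma_j(K)}\ge\frac{\sigma_j(T)}{1+\sigma_j(T)}=\sigma_j(W).$$
Hence $\sum_i\ell_i^2\le\|I-V\|_F^2$.

Next, $C'e_i=C'We_i+Vz$, where
$$z=V^{-1}C'(I-W)e_i=C'e_i-C'We_i+KC'(I+T)^{-1}e_i.$$
The last summand has norm $\|T(I+T)^{-1}e_i\|=\ell_i$, so $\|z\|\le c_i+2\ell_i$. Multiplying the decomposition of $C'e_i$ on the left by $aH$ gives
$$c_i\le\|aC\|\ell_i+\eta(c_i+2\ell_i).\qquad∎$$

### Step 3: The inequality (4)

By continuity, assume that $V$ is invertible. Replace each row $A_i$ by a minimizer of the norm
$$\phi(a)=\|a\|_1+\Gamma\|aHV\|$$
subject to $a_i=1$ and $a\mathbf 1=0$. This does not increase the left side of (4).

Put $x_i=\phi(A_i)/2$. If $A_{ij}\ne0$, then $A_i/A_{ij}$ is a competitor for row $j$. Hence
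$$b_{ij}:=|A_{ij}|\,x_j/x_i\le1.\tag{13}$$
Apply Lemma 3 with $c_j=x_j\sqrt{w(x_j)/n}\le1$. We claim that
$$\ell_i^2\ge w_0(x_i)/2.\tag{14}$$
This says that $\phi(A_i)+4k(k+1)\ell_i^2\ge2n$, and summing over $i$ proves (4).

Claim (14) is trivial when $x_i\ge n$. Fix $i$ with $x=x_i<n$, and put
$$\eta=\|A_iHV\|,\qquad p=\frac{\Gamma\eta}{2x},\qquad q=\frac{w_0(x)}{w(x)}=\min\Big\{1,\frac{x(n-x)}{k^2}\Big\}.$$
The row $A_i$ sums to zero, so its positive and negative parts each have $\ell_1$ norm $x(1-p)$. Thus $\sum_jb_{ij}/x_j=1-p$ over either sign. Applying Lemma 2 to each sign gives
$$\|A_iC\|^2=\frac{x^2}{n}\sum_jb_{ij}^2w(x_j)\le\frac{2x^2}{n}(1-\alpha p).\tag{15}$$
Suppose that (14) fails. Then Lemma 3, after division by $c_i$, gives
$$1-\eta<\sqrt{q(1-\alpha p)}+\eta\sqrt{2n}/x,$$
or equivalently
$$1<\sqrt{q(1-\alpha p)}+\frac{2p}{\Gamma}\big(x+\sqrt{2n}\big).\tag{16}$$

Let $\xi=(1+\sqrt{1-q})/2\ge\frac12$, so that $q=4\xi(1-\xi)$. By AM–GM,
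$$\sqrt{q(1-\alpha p)}\le\xi(1-\alpha p)+(1-\xi)=1-\alpha\xi p.$$
Moreover,
$$(x-n/2)^2=n^2/4-x(n-x)\le k^2(1-q)+k+\tfrac14.$$
It follows that $x\le n\xi+\sqrt{n/2}$, and hence $x+\sqrt{2n}\le\xi(n+3\sqrt{2n})$. By (12), the last term of (16) is at most $\alpha\xi p$. The right side of (16) is therefore at most $1$, a contradiction.

### Step 4: The rank bound and its equality cases

Taking $H=I$ and letting $V$ be the orthogonal projection onto $\ker A$ turns (4) into (5). A signed partition with sides of size $k$ or $k+1$ attains equality, because $f^2=nf-k(k+1)$ for these two sizes $f$.

Conversely, suppose that equality holds. Each $A_i$ minimizes the $\ell_1$ norm among the vectors in the row space of $A$ whose $i$th entry is $1$. Otherwise, replacing that row would contradict (5). So (13) and (15) hold with $x_i=\|A_i\|_1/2$ and $p=0$, where $C$ is defined as before.

Let $P$ be the orthogonal projection onto the row space of $AC$. Every nonzero $v$ in that space satisfies $P_{jj}\ge v_j^2/\|v\|^2$. If $v_j\neq0$, equality requires $v$ to be proportional to $P_j$. Taking $v=A_iC$ in this bound gives $P_{ii}\ge w(x_i)/2$, which also holds trivially when $w(x_i)=0$. Therefore
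$$r\ge\operatorname{tr}P\ge\tfrac12\sum_iw(x_i)\ge\tfrac12\sum_iw_0(x_i)=r,$$
where the last step is the assumed equality in (5).

Consequently, $w(x_i)=w_0(x_i)>0$ and $P_{ii}=w(x_i)/2$ for all $i$, and (15) is an equality. By Lemma 2, the row $A_i$ has $f$ entries equal to $1$ and $f'$ entries equal to $-f/f'$, with $f,f'\in\{k,k+1\}$. Its other entries vanish.

For $j$ in the support of $A_i$, we have $b_{ij}=1$, and so
$$\frac{(A_{ij}c_j)^2}{\|A_iC\|^2}=\frac{w(x_j)}2=P_{jj}.$$
Thus $A_iC$ and $A_jC$ are both proportional to $P_j$. Since $C$ is invertible, $A_i$ and $A_j$ are proportional. The supports of the rows therefore form the blocks of a signed partition, and $A$ is its matrix. ∎

## Appendix B: Proof of Theorem 5

The argument follows the pattern of active set identification [14]. All asymptotic notation refers to $\varepsilon\to0$ and is uniform in $d$.

### Step 1: Localization

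We may replace $X$ by $(XX^\top)^{1/2}(X'X'^\top)^{-1/2}X'$. This matrix has the same Gram matrix as $X$ and is within $o(1)$ of $X'$. The perturbed objective is then $J(A,U)+h(U)$, where $h$ has Lipschitz constant $o(1)$.

Let $(A,U)$ minimize it. Comparison with a minimizer of $J$ shows that $(A,U)$ is bounded and that $J(A,U)=\Psi+o(1)$. The function $J$ is unchanged when $X$ and $U$ are rotated together, and their rows span at most $2N$ dimensions. By compactness, $(A,U)$ is within $o(1)$ of a minimizer $(A^*,U^*)$ from Theorem 2.

Here $A^*=\sum_bv_bv_b^\top$, where the vectors $v_b\in\{0,\pm1\}^N$ have disjoint supports of size $2k$. Let $\mu$ be the sum of $|A_{ij}|$ outside the blocks, and put $\beta=\mu+\|AU\|_F$. It suffices to show that $\beta=0$.

### Step 2: A nearby exact solution

In each row of $A$, delete the entries outside the block and add their sum to one off-diagonal entry inside it. This gives $A''\in\mathcal A$ with $A''-A=O(\beta)$ and $A''U=O(\beta)$.

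In each block, choose one row $a$ of $A''$, and set $A_i'=a/a_i$ for every $i$ in the block. Let $U'$ be obtained by projecting the columns of $U$ onto $\ker A'$. The chosen rows have disjoint supports and are close to $\pm v_b^\top$, so $U'-U=O(\beta)$.

The vector $A_i''-A_i'$ is supported on the block with $i$ removed, and $(A_i''-A_i')U=O(\beta)$. The corresponding rows of $U^*$ are linearly independent, because by (7) the left kernel of $U^*$ is spanned by the $v_b^\top$. Hence $A'-A=O(\beta)$.

### Step 3: A strict multiplier

Use the notation of the proof of Theorem 2, with $\Pi$ the projection associated with $A^*$. Define
$$\Lambda=\Big[(2kI-A^*)H^{-1}+\frac{\kappa}{k}H^{-1}\Pi\Big]R^\top,$$
$$\mathcal L(A,U)=\langle A^*,A\rangle+\kappa\|\tilde U-\tilde X\|_F^2+\langle\Lambda,AH\tilde U\rangle.$$
We have
$$\Pi=\sum_b\frac{Hv_bv_b^\top H}{\|Hv_b\|^2},\qquad (A^*)^2=2kA^*,\qquad \tilde U^*R=I-\Pi.$$
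Also $A^*M=0$ gives $\Pi\tilde X\tilde X^\top=\Pi$, and so $\Pi R^\top=\Pi\tilde X$. At $(A^*,U^*)$, it follows that
$$\nabla_A\mathcal L=A^*+\Lambda\tilde U^{*\top}H=2kI,\qquad \nabla_{\tilde U}\mathcal L=-2\kappa\Pi\tilde X+HA^*\Lambda=0.$$
The diagonal of $A$ is fixed, so $\mathcal L$ is stationary there. Step 2 then gives
$$\mathcal L(A,U)-\mathcal L(A',U')=o(1)\beta.$$

Each row of $\Lambda$ has norm at most
$$2k+\frac{\kappa}{k\sqrt{2k}}\le2k+6\sqrt k\le\gamma/2.$$
Near $A^*$ we have $\|A\|_1=\langle A^*,A\rangle+\mu$. Together with (8), these facts yield
$$J(A,U)\ge\mathcal L(A,U)+\mu+\tfrac12\lambda_1\|AU\|_{2,1,G},\qquad J(A',U')=\mathcal L(A',U').$$
For a constant $c>0$, we conclude that
$$(J+h)(A,U)-(J+h)(A',U')\ge(c-o(1))\beta.$$
Since $(A,U)$ is a minimizer, $\beta=0$ for all sufficiently small $\varepsilon$. ∎
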